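# Capacitated Sum-of-Radii Clustering: A Short Proof for Uniform Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In sum of radii clustering with a uniform capacity $U$, we must serve $n$ points of a metric space by at most $k$ balls of minimum total radius. The balls are centered at distinct input points, and each serves at most $U$ points. Inamdar and Varadarajan gave a deterministic 28-approximation for this problem that runs in $2^{O(k^2)}\cdot n^{O(1)}$ time. We give a short proof of their theorem, which in fact yields a deterministic 26-approximation in $2^{O(k)}\cdot n^{O(1)}$ time. A standard primal-dual procedure splits the points into $O(k)$ cheap clusters that respect the capacity. Kőnig's theorem then shows that one arbitrary point from each cluster gives a sufficient set of candidate centers, and exhaustive search does the rest.

**2012 ACM Subject Classification** Theory of computation → Facility location and clustering

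**Keywords and phrases** Sum of radii, uniform capacities, FPT approximation, Kőnig's theorem

## 1 Introduction

A clustering problem asks us to divide a set of points into a few groups of nearby points. In the *sum of radii* problem, the input is a metric space $(P,d)$ with $n$ points and a positive integer $k$. We write $B(c,r)=\{p\in P: d(c,p)\le r\}$ for the ball with center $c\in P$ and radius $r\ge 0$. The task is to cover $P$ by at most $k$ balls whose radii have the smallest possible sum. Charikar and Panigrahy [3] used the primal-dual method to obtain a constant approximation in polynomial time.

### 1.1 Capacitated Clustering

In the *uniform capacitated* version, the input also contains an integer $1\le U\le n$. Every point must be assigned to a chosen ball that contains it, and a ball may receive at most $U$ points. Any input point may be a center, but no point may be the center of two balls.

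Capacities make the optimal balls harder to locate. A small ball may lie inside a large one and still be needed for its capacity, so we cannot find it by looking for uncovered points. Inamdar and Varadarajan [7, Theorem 12] overcame this with a Fixed Parameter Tractable (FPT) algorithm: a deterministic 28-approximation with running time $2^{O(k^2)}\cdot n^{O(1)}$. This is the theorem that we reprove.

#### Related Work

The proofs that we know of fall into two families. Both begin by guessing the optimal radii approximately.

The first family searches for dense balls that can stand in for optimal balls, and justifies each substitution by exchanging points between clusters. The original proof [7] does this by induction over the radius classes. Filtser and Gadekar [6] obtain a deterministic $(3+2\sqrt2+\epsilon)$-approximation, in $2^{O(k^2)}\cdot n^{O(1)}$ time for fixed $\epsilon$. Dai and Li [4] obtain the ratio $5+\epsilon$ in $2^{O(k^2\log k)}\cdot n^{O(1)}$ time, and Feng et al. [5] obtain the ratio 3 in $2^{O(k^2)}\cdot n^{O(1)}$ time, both deterministically. These three results allow non-uniform capacities. For uniform capacities, Feng et al. also give a slower FPT 2-approximation.

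The second family is randomized and specific to uniform capacities. Bandyapadhyay, Lochet, and Saurabh [2] give a $(4+\epsilon)$-approximation in $2^{O(k\log(k/\epsilon))}\cdot n^{O(1)}$ time, and theirs is the simplest earlier argument known to us. They guess which optimal clusters are heavy and sample a point from each. They then guess the components of an intersection graph, and handle the light clusters by balls that cover whole components. Jaiswal, Kumar, and Yadav [9] improve the ratio to $3+\epsilon$ by overloading some balls slightly and then redistributing the excess. Because they sample, these two algorithms do not by themselves give the deterministic statement of [7].

### 1.2 Our Results and Techniques

For uniform capacities and any $0<\epsilon\le1$, we give a deterministic $(14+12\epsilon)$-approximation that runs in $2^{O(k/\epsilon)}\cdot n^{O(1)}$ time (Theorem 4). The case $\epsilon=1$ implies the theorem of [7]. Our ratio is larger than those of the later works above, and our main contribution is the simplicity of the proof. To our knowledge, the single-exponential dependence on $k$ is also new.

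We first relax the number of clusters and charge a price for each one. In Section 2, a polynomial-time procedure for this relaxation partitions $P$ into clusters of size at most $U$. At the right price, it produces $O(k)$ clusters whose total diameter is within a constant factor of the optimal cost.

The main observation, in Section 3, is that any such partition leads back to $k$ balls. Join each of our clusters to the optimal clusters that it intersects. A vertex cover of this bipartite graph is a family of sets of size at most $U$ that covers $P$. By Kőnig's theorem, a minimum vertex cover consists of one endpoint from each edge of a maximum matching. One ball per matching edge therefore suffices, and the matching has at most $k$ edges.

This one step gives the bound of $k$ balls, the capacities, the distinctness of the centers, and the cost. It replaces the dense-ball searches and exchanges of the first family, and the heavy and light clusters, sampling, and repairs of the second. The only outside facts that we use are Kőnig's theorem and that bipartite matching is solvable in polynomial time.

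#### Sources of the Ideas

Section 2 combines known techniques. The dual ascent, and the replacement of a soft capacity by a linear cost, are due to Jain and Vazirani [8]. Pricing the balls, pruning them from largest to smallest, and tripling the survivors come from Charikar and Panigrahy [3]. Searching around the centers of a relaxed solution was used for capacitated $k$-median by Adamczyk et al. [1], and radii are rounded to an additive grid in [2].

The closest precedent that we know for the matching step is Lemma 3 in the arXiv version of [9]. There, Hall's theorem matches overloaded clusters to optimal clusters with which they share many points.

## 2 Clustering with a Price per Cluster

#### Notation

If $n>kU$, there is no feasible solution. If $n\le k$, balls of radius zero are optimal. We therefore assume that $k<n\le kU$, so that the optimal cost $\mathrm{OPT}$ is finite and positive.

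A *cluster* is a non-empty subset of $P$ with at most $U$ points. Its diameter, $\operatorname{diam}(\cdot)$, is the largest distance between two of its points. We regard a ball $B$ as specified by its center and its radius $r(B)$. Let $\mathcal B$ consist of the at most $n^2$ balls $B(c,d(c,p))$ with $c,p\in P$.

Fix an optimal solution, and discard the balls that receive no points. Its assignment partitions $P$ into a family $\mathcal O$ of at most $k$ clusters. The radius of each optimal ball is the distance from its center to its farthest assigned point, so the optimal balls belong to $\mathcal B$. Moreover, $\sum_{O\in\mathcal O}\operatorname{diam}(O)\le 2\,\mathrm{OPT}$.

#### Algorithm

Given a price $\lambda>0$, define the *weight* of a ball as $w(B)=r(B)+\lambda$. We compute a value $\alpha_p$ for each point $p$, subject to

$$\sum_{p\in B}\bigl(\alpha_p-w(B)\bigr)^+\le U\cdot w(B)\qquad\text{for every }B\in\mathcal B, \tag{1}$$

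where $x^+=\max\{x,0\}$. A ball is *tight* if (1) holds with equality. The *core* of $B$ is the set $\{p\in B:\alpha_p>w(B)\}$ of points that contribute to the sum. Since weights are positive, a tight ball has a non-empty core.

---

**Algorithm 1** Partition$(\lambda)$.

1. Start with all points *active* and all $\alpha_p=0$.
2. While there is an active point, raise the values of all active points together (possibly by zero) until some ball $T\in\mathcal B$ containing an active point is tight. For each active $p\in T$, set $T_p=T$ and deactivate $p$.
3. Scan the balls $T_p$ in non-increasing order of radius. *Select* a ball if its core is disjoint from the cores of the balls selected so far.
4. For each selected ball $B$, form a group $G_B$, initially equal to its core. Add each remaining point $p$ to one group $G_B$ such that $r(B)\ge r(T_p)$ and the cores of $B$ and $T_p$ intersect.
5. Split each group $G_B$ arbitrarily into $\lceil |G_B|/U\rceil$ clusters, and return all these clusters.

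---

The ball required in line 4 exists. It is $T_p$ itself if $T_p$ was selected, and otherwise it is a ball that prevented the selection of $T_p$.

▶ **Observation 1.** *Algorithm 1 runs in polynomial time, and its final values satisfy (1). For every point $p$, the ball $T_p$ is tight and contains $p$, and $\alpha_q\le\alpha_p$ for all $q\in T_p$.*

**Proof.** The active points always share a common value. Suppose that a ball $B$ has $s\ge1$ active points, and that its inactive points contribute $\sigma$ to (1). The largest common value that $B$ permits is $w(B)+(Uw(B)-\sigma)/s$. An iteration of line 2 moves to the minimum of these numbers, which preserves (1). It also deactivates a point, so there are at most $n$ iterations. Finally, every point of $T_p$ is deactivated no later than $p$, and the values of inactive points never change. ◀

▶ **Lemma 2.** *For every $\lambda>0$, Partition$(\lambda)$ returns a partition of $P$ into clusters $A_1,\dots,A_m$ such that*

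$$\sum_{i=1}^m\bigl(\operatorname{diam}(A_i)+\lambda\bigr)\le 12\,(\mathrm{OPT}+k\lambda).$$

**Proof.** Write $\alpha(S)=\sum_{p\in S}\alpha_p$, and fix a selected ball $B$ with center $c$. We claim that every $p\in G_B$ satisfies

$$d(p,c)\le 3r(B)\qquad\text{and}\qquad \alpha_p>w(B).$$

This is immediate if $p$ is in the core of $B$. Otherwise, let $q$ be a point in the cores of both $B$ and $T_p$. Then $d(p,c)\le d(p,q)+d(q,c)\le 2r(T_p)+r(B)\le 3r(B)$, and $\alpha_p\ge\alpha_q>w(B)$ by Observation 1.

By the claim, all terms of $\sum_{p\in G_B}(\alpha_p-w(B))$ are positive. Since $B$ is tight, the terms from its core alone add up to $Uw(B)$. Hence $\alpha(G_B)\ge(U+|G_B|)\,w(B)$. The claim also gives $\operatorname{diam}(A_i)+\lambda\le 6r(B)+\lambda\le 6w(B)$ for every $A_i\subseteq G_B$. Therefore,

$$\sum_{A_i\subseteq G_B}\bigl(\operatorname{diam}(A_i)+\lambda\bigr)\le\Bigl(1+\frac{|G_B|}{U}\Bigr)\cdot 6w(B)\le\frac6U\,\alpha(G_B).$$

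Summing over the groups bounds the left side of the lemma by $6\alpha(P)/U$.

Now let $O\in\mathcal O$ be served by the optimal ball $B^*$. By (1),

$$\alpha(O)\le |O|\,w(B^*)+\sum_{p\in B^*}\bigl(\alpha_p-w(B^*)\bigr)^+\le 2U\,w(B^*).$$

Summing over $\mathcal O$ gives $\alpha(P)\le 2U(\mathrm{OPT}+k\lambda)$, and the lemma follows. ◀

## 3 Uniform Capacitated Sum of Radii

#### Returning to $k$ Balls

A *vertex cover* of a graph is a set of vertices that contains an endpoint of every edge. Kőnig's theorem [10] states that every finite bipartite graph has a matching and a vertex cover of the same size.

▶ **Lemma 3.** *Let $A_1,\dots,A_m$ be any partition of $P$ into clusters, and choose $a_i\in A_i$ arbitrarily. There is a feasible solution whose centers belong to $\{a_1,\dots,a_m\}$ and whose cost is at most $\sum_{i=1}^m\operatorname{diam}(A_i)+2\,\mathrm{OPT}$.*

**Proof.** Form a bipartite graph with the clusters $A_1,\dots,A_m$ on one side and those of $\mathcal O$ on the other. Join $A_i$ to $O$ if they intersect. Let $M$ be a matching and $K$ a vertex cover with $|M|=|K|$. The edges of $M$ are disjoint and each has an endpoint in $K$, so $K$ consists of exactly one endpoint from each edge of $M$.

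For each edge $(A_i,O)\in M$, open the ball

$$B\bigl(a_i,\ \operatorname{diam}(A_i)+\operatorname{diam}(O)\bigr).$$

Since $A_i$ and $O$ intersect, this ball contains both. Reserve it for the endpoint that lies in $K$.

Every point $p$ lies in some $A_i$ and in some $O\in\mathcal O$. These two clusters are adjacent, so at least one of them is in $K$. Assign $p$ to the ball reserved for such a cluster. Each ball then receives points from a single cluster that it contains, and hence at most $U$ points.

Since $M$ is a matching, each $A_i$ and each $O$ is used for at most one ball. Thus the centers are distinct, there are at most $|\mathcal O|\le k$ balls, and their total radius is at most

$$\sum_{i=1}^m\operatorname{diam}(A_i)+\sum_{O\in\mathcal O}\operatorname{diam}(O)\le\sum_{i=1}^m\operatorname{diam}(A_i)+2\,\mathrm{OPT}.\qquad ◀$$

#### Algorithm

The matching depends on the optimal solution, so the algorithm finds the balls of Lemma 3 by exhaustive search. We can test a given set of balls for feasibility in polynomial time. Make $U$ copies of each ball, and look for a matching that pairs every point with a copy containing it.

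---

**Algorithm 2** SumOfRadii$(\epsilon)$.

Let $N=\lceil 40k/\epsilon\rceil$. For every number $L=j\cdot d(p,q)$, where $p,q\in P$ are distinct and $j\in\{1,\dots,k\}$, do the following.

1. Set $\lambda=\epsilon L/k$, and let $A_1,\dots,A_m$ be the output of Partition$(\lambda)$. If $m>N$, skip this $L$.
2. Choose a point $a_i\in A_i$ for each $i$.
3. For every vector $z\in\mathbb Z_{\ge0}^m$ with $\sum_i z_i\le N$ and at most $k$ non-zero entries, test the balls $\{B(a_i,z_i\lambda):z_i>0\}$ for feasibility.

Return the cheapest feasible solution found.

---

▶ **Theorem 4.** *For every $0<\epsilon\le1$, the uniform capacitated sum of radii problem has a deterministic $(14+12\epsilon)$-approximation with running time $2^{O(k/\epsilon)}\cdot n^{O(1)}$. In particular, it has a deterministic 26-approximation with running time $2^{O(k)}\cdot n^{O(1)}$.*

**Proof.** Algorithm 2 tries at most $kn^2$ values of $L$. For each value that it does not skip, it tests at most $\binom{N+m}{m}\le 4^N$ vectors. This gives the running time.

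Let $R$ be the largest optimal radius. It is the distance between two distinct points, and $R\le\mathrm{OPT}\le kR$. Hence the algorithm tries $L=\lfloor\mathrm{OPT}/R\rfloor\cdot R$, which satisfies $\mathrm{OPT}/2\le L\le\mathrm{OPT}$. In this iteration,

$$k\lambda\le\epsilon\,\mathrm{OPT}\qquad\text{and}\qquad\mathrm{OPT}\le 2k\lambda/\epsilon. \tag{2}$$

Take the solution given by Lemma 3, and raise each radius to the next larger multiple of $\lambda$. It remains feasible. By Lemma 2, its cost is at most

$$W:=\sum_{i=1}^m\bigl(\operatorname{diam}(A_i)+\lambda\bigr)+2\,\mathrm{OPT}\le 14\,\mathrm{OPT}+12k\lambda.$$

The second inequality of (2) gives $W\le(28k/\epsilon+12k)\lambda\le N\lambda$. Since $m\lambda\le W$, we have $m\le N$, so this $L$ is not skipped. The rounded radii are positive multiples of $\lambda$ with sum at most $N\lambda$, so line 3 tests the rounded solution. By the first inequality of (2), its cost is at most $W\le(14+12\epsilon)\,\mathrm{OPT}$. ◀

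## 4 Conclusion

For uniform capacities, Kőnig's theorem reduces a constant approximation with $k$ balls to a constant approximation with $O(k)$ clusters, at the expense of a search of size $2^{O(k)}$. Lemma 3 relies on every point being an eligible center with the same capacity. We do not know whether an equally short argument handles non-uniform capacities. The exhaustive search is the only step that takes more than polynomial time, and it would be interesting to know whether it can be avoided.
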